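\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\def\Prf{\noindent{\bf Proof: }}
\def\endpf{\hfill$\diamond$}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoE}{\mathrm{PoE}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{What One Altruist Can Enforce in Network Routing Games with Atomic Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a routing game in which one altruistic user observes the flows of the other atomic users and commits to a rule for routing her own traffic in response. Latencies are arbitrary convex nondecreasing functions. Suppose that all users have the same routes and that the altruist is a largest user, with a fraction $\alpha$ of the traffic. We show that she can sustain an equilibrium whose cost is at most $1+(1-\alpha)^3/(4\alpha)$ times the optimum. This factor is exactly tight for every $\alpha$ when routes may be restricted by a hop limit, whereas commitment to a fixed flow or a fixed degree of cooperation gives no bound in terms of $\alpha$. On series-parallel networks with common terminals and unrestricted routes, any user with one fifth of the traffic can sustain the exact optimum by undertaking to imitate whoever deviates. One fifth cannot be lowered. In the load balancing network of Azad and Musacchio with $N$ users of equal demand, any one user can sustain the exact optimum unless some selfish equilibrium is already within a factor $4N$ of it. All guarantees concern the equilibrium that the altruist recommends.
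\end{abstract}

\section{Introduction}

Routing games describe users who send traffic through a congested network so as to minimize their own delay \cite{orda,rt}. A user is non-atomic if his traffic is too small to affect the delays, and atomic otherwise. In both cases selfish routing can be very wasteful. If the latencies are only assumed convex, no constant bounds the Price of Anarchy, the ratio of the equilibrium cost to the optimal cost.

Azad and Musacchio \cite{am} asked what a single user can do about this. They let one atomic user commit to minimizing a weighted sum of all users' costs. In a symmetric load balancing example this lowers every cost, her own included, by an unbounded factor. Their example leaves the general question open. How much efficiency can one altruist guarantee in an arbitrary network with arbitrary convex latencies?

As long as the other users take her flow as given, she can do no better than a Stackelberg leader, and the known answer is discouraging. On parallel M/M/1 links, a leader can induce the optimum once her demand exceeds a threshold that depends on the instance \cite{klo}. Against non-atomic users, a leader with a fraction $\alpha$ of the traffic can guarantee the tight factor $1/\alpha$ on parallel links \cite{rough}, and $1+1/\alpha$ on series-parallel networks \cite{swamy}. However, Bonifaci, Harks and Sch\"afer \cite{bhs} proved that general networks admit no bound in terms of $\alpha$, even with one source and one destination. Altruism does give bounds in general non-atomic networks when every user is partly altruistic \cite{ck}.

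Atomic users offer the altruist a further possibility. She can see what each of them does, so she can make her altruism conditional on it, as in models of reciprocity \cite{sobel}. Commitment to a reaction rule is not a new idea. Our solution concept is that of the intervention games of Park and van der Schaar \cite{pvs}, and Levine and Pesendorfer \cite{lp} observed that a leader who detects individual deviations keeps her influence over arbitrarily small agents. Efficient routing has also been obtained from repeated games in which all users take part in punishments \cite{la}, and from binding agreements among all users \cite{bo}. In our setting only one user reacts. She cannot charge tolls, drop packets or send extra traffic. She can only reroute her own demand.

In this work we obtain three results on what such a user can achieve. They hold for all convex nondecreasing latencies, and they concern the equilibrium that she recommends.
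\begin{itemize}
\item If all users have the same routes and she is a largest user, she can guarantee the factor
\[
1+\frac{(1-\alpha)^3}{4\alpha}
\]
in every network. With half of the traffic this is $17/16$. Over networks with a hop limit, no rule has a better guarantee. Thus the impossibility in \cite{bhs} does not extend to a leader who may react to atomic users.
\item On series-parallel networks with common terminals and unrestricted routes, she can sustain the exact optimum as soon as $\alpha\ge 1/5$, whatever the other demands are. This threshold is sharp.
\item In the load balancing network of \cite{am}, with $N$ equal demands but arbitrary local latencies, any user can sustain the exact optimum whenever every selfish equilibrium costs more than $4N$ times the optimum.
\end{itemize}
The rule behind the first two results is a form of tit-for-tat \cite{axelrod}. The altruist accepts the highest latency while the others comply, and she imitates anyone who deviates.

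Section \ref{s:model} gives the model and Section \ref{s:ex} a motivating example. Section \ref{s:common} treats arbitrary networks with common routes, Section \ref{s:sp} series-parallel networks, and Section \ref{s:lb} the load balancing network. Section \ref{s:conc} concludes. The proofs are in the Appendix.

\section{Basic Definitions and System Model}
\label{s:model}

A directed network with a finite link set $\mathcal L$ is shared by users $0,1,\dots,n$, where $n\ge1$. User $0$ is the altruist and has demand $r_0=\alpha\in(0,1)$. Users $1,\dots,n$ are selfish and have demands $r_i>0$. The demands sum to $1$, and we write
\[
r=\min_{i\ge1}r_i .
\]
Each user $i$ has a nonempty set of routes, which are paths from his source to the destination. A \emph{unit flow} is a convex combination of the incidence vectors of these routes, and $X_i\subset\mathbb R_+^{\mathcal L}$ is the set of unit flows. The users have \emph{common routes} if all $X_i$ equal one set $X$. This includes the case of a common source with every path allowed.

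A \emph{profile} consists of a unit flow $w\in X_0$ of the altruist and unit flows $u^i\in X_i$ of the other users. It produces the load vector
\[
f=\alpha w+\sum_{i\ge1}r_iu^i .
\]

\textbf{Latency function:} Link $l$ has a convex nondecreasing latency $T_l:[0,\infty)\to[0,\infty)$. Such a function is continuous. It need not be differentiable, so the elbow functions of \cite{am} are included. We write $T(f)=(T_l(f_l))_{l\in\mathcal L}$.

\textbf{User Cost:} The \emph{latency} of user $i$ is $u^i\cdot T(f)$, and his cost is $r_i$ times this. The same holds for the altruist, with $u^0=w$.

\textbf{Social Optimum:} The social cost is $C(f)=f\cdot T(f)$, and $\OPT$ is its minimum over all profiles. With common routes the possible load vectors are exactly the points of $X$. We then write $h\in X$ for an optimal one.

\subsection{Conditional altruism}

A \emph{rule} assigns a unit flow of the altruist to every choice $(u^1,\dots,u^n)$. Once she has committed to a rule, the other users play a game among themselves.

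\begin{definition}
A profile $(w,u^1,\dots,u^n)$ is \emph{enforceable} if there is a rule that assigns $w$ to $(u^1,\dots,u^n)$ and under which $(u^1,\dots,u^n)$ is a Nash equilibrium.
\end{definition}

As in \cite{pvs}, it suffices to answer each unilateral deviation in the way that is worst for the deviator. So a profile is enforceable if and only if, for all $i\ge1$ and $z\in X_i$,
\begin{equation}\label{e:ic}
u^i\cdot T(f)\le\max_{w'\in X_0}z\cdot T\big(f+r_i(z-u^i)+\alpha(w'-w)\big).
\end{equation}
A constant rule is a Stackelberg strategy. Every selfish Nash equilibrium is enforceable by a constant rule. So is every equilibrium with a unilaterally altruistic user in the sense of \cite{am}, for any degree of cooperation. Selfish equilibria exist \cite{rosen} and \eqref{e:ic} is a closed condition, so a cheapest enforceable profile exists.

\begin{definition}[\textbf{PoE}]
The \emph{Price of Enforcement} is the least social cost of an enforceable profile divided by $\OPT$.
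\end{definition}
If $\OPT=0$, a bound $\PoE\le\rho$ means that some enforceable profile has cost $0$.

The altruist need not react instantly. The deviator's latency in \eqref{e:ic} is convex in $w'$, so the maximum is attained on a single route. It is also convex in $z$. By the minimax theorem there is a lottery over her routes, depending only on $i$, against which every $z$ has expected latency at least $u^i\cdot T(f)$. Suppose the game is repeated, users minimize long-run average cost, and she commits to using this lottery in every round after user $i$ deviates. Then repeating the profile is an equilibrium in which nobody else conditions on the past.

\section{Motivating Example}
\label{s:ex}

Consider two parallel links with $T_1(x)=5x/4$ and $T_2(x)=1$, and let $\alpha=1/5$. The optimum puts $2/5$ on link $1$ and costs $4/5$.

Suppose first that the altruist commits to a fixed flow, with an amount $b$ on link $1$, and that the other users have equal demands. In equilibrium link $1$ carries $b+(4/5-b)\,n/(n+1)$. As $n$ grows the cost tends to $1$, whatever $b$ is. Her altruism achieves nothing, because the others take up the room that she leaves.

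Now let her use link $2$ only, and recommend that everybody else split evenly. This is an optimal flow. Her latency is $1$ and everybody else's is $3/4$. She adds that if a user moves to some other split, she will adopt that split too.

If user $i$ puts a fraction $z$ on link $1$, then a mass $s=1/5+r_i$ follows that split. His latency becomes
\[
1-\frac{3+5s}{8}\,z+\frac{5s}{4}\,z^2\ \ge\ 1-\frac{(3+5s)^2}{320\,s}.
\]
The right side is at least $3/4$ exactly when $(5s-1)(5s-9)\le0$, which holds for all $s\in[1/5,1]$. So nobody deviates, however the remaining demand is divided among users. Imitation makes even a very small user feel congestion as if he were as large as the altruist.

\section{Altruistic Routing Game with Common Routes}
\label{s:common}

In this section the users have common routes and the network is arbitrary. For $z,u\in X$ and $s\in[0,1]$ let
\begin{equation}\label{e:G}
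G_s(z,u)=z\cdot T\big((1-s)u+sz\big).
\end{equation}
This is the latency of a mass $s$ that uses $z$ while all other traffic uses $u$. It is convex in $z$, since each term is a product of two nonnegative, nondecreasing convex functions of $z_l$.

\begin{lma}\label{l:imit}
Let the same flow $u$ be recommended to all selfish users. Suppose that those who deviate have total demand $R$ and demand-weighted mean flow $z$. For any $s\in[R,R+\alpha]$, the response
\[
w'=\frac{s-R}{\alpha}\,z+\frac{R+\alpha-s}{\alpha}\,u
\]
lies in $X$ and gives the deviators mean latency $G_s(z,u)$.
\end{lma}

Indeed, $w'$ is a convex combination of $z$ and $u$, and the resulting load is $(1-\alpha-R)u+Rz+\alpha w'=(1-s)u+sz$. The choice $s=R+\alpha$ is pure imitation. A smaller $s$ lets the altruist make deviators of different sizes face the same problem.

\subsection{The Price of Enforcement}

Define
\begin{equation}\label{e:rho}
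\rho(\alpha,r)=1+\frac{(1-\alpha)(1-\alpha-r)^2}{\big(\sqrt\alpha+\sqrt{(\alpha+r)(1-r)}\,\big)^2}.
\end{equation}

\begin{prop}\label{p:main}
Suppose that the users have common routes and that $r_i\le\alpha+r$ for all $i\ge1$. Then
\[
\PoE\le\rho(\alpha,r)\le1+\frac{(1-\alpha)^3}{4\alpha}.
\]
Some enforceable profile that meets this bound has the following further properties.
\begin{enumerate}
\item[(a)] The altruist has the highest latency, and it is at most $\frac{1+3\alpha}{4\alpha}\,\OPT$.
\item[(b)] Under the enforcing rule, deviators whose total demand is at most $\alpha+r$ cannot lower their total cost.
\end{enumerate}
\end{prop}

The condition on the demands holds if the altruist is a largest user. It also holds for every $\alpha$ if the other users have equal demands.

In the proof the altruist uses the optimal flow $h$, as in the SCALE strategy of Stackelberg routing \cite{rough}. The recommended flow lies between $h$ and a flow $z$ that is the best deviation from the recommendation itself. A fixed point argument finds a pair for which this deviation just fails to pay. Everything then takes place on the segment from $h$ to $z$. There, by convexity, a cost far above $\OPT$ would make imitation so damaging that no deviator could be indifferent.

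The next result shows that the bound is exact, and that the ability to react is essential.

\begin{prop}\label{p:lower}
Let $\alpha\in(0,1)$ and $\varepsilon>0$. In (a) and (b) let there be $n$ selfish users, each with demand $r=(1-\alpha)/n$.
\begin{enumerate}
\item[(a)] There is a network whose common routes are all paths with at most a given number of links, such that $\PoE\ge\rho(\alpha,r)-\varepsilon$. The bound holds in expectation even for randomized rules and mixed equilibria.
\item[(b)] There is a network of the same kind in which every equilibrium under a constant rule costs at least $(n-\varepsilon)\OPT$.
\item[(c)] If $\alpha\le1/16$ and all $r_i\le\alpha$, there is a network of two parallel links with $\PoE\ge1/(8\sqrt\alpha)$.
\end{enumerate}
\end{prop}

As $n\to\infty$, $\rho(\alpha,r)$ tends to $1+(1-\alpha)^3/(4\alpha)$. This is therefore the exact worst case of the PoE over games with common routes in which the altruist is a largest user. Part (b) is an atomic counterpart of the result in \cite{bhs}. It applies to every degree of cooperation in the model of \cite{am}.

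\subsection{Value to the altruist}

The main observation of \cite{am} is that altruism can benefit the altruist. With common routes, a largest user benefits whenever selfish routing is inefficient enough.

\begin{cor}\label{c:vou}
Suppose that the users have common routes, the latencies are differentiable, the altruist is a largest user, and $\OPT>0$. Consider any selfish Nash equilibrium, with social cost $P\cdot\OPT$. Her cost there is at least $4\alpha P/(1+3\alpha)$ times her cost in the profile of Proposition \ref{p:main}.
\end{cor}

\section{Series-Parallel Networks}
\label{s:sp}

A \emph{series-parallel} network is built from single links by series and parallel composition. In this section all users travel between the two terminals and every path is a route. Write $|a|$ for the value of a flow $a$ between the terminals. Minima and inequalities between flows are taken link by link.

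We use the following property. Similar arguments appear in work on Stackelberg routing \cite{swamy}.

\begin{lma}\label{l:sand}
For any two flows $a,b$ in a series-parallel network there is a flow $y$ with $|y|=\min(|a|,|b|)$ and $\min(a,b)\le y\le b$.
\end{lma}

\begin{prop}\label{p:fifth}
In a series-parallel network, $\PoE=1$ whenever
\begin{equation}\label{e:thr}
(1-\alpha-r)^2\le4\alpha(1-\alpha),
\end{equation}
and in particular whenever $\alpha\ge1/5$. The optimum is enforced by the rule that copies the mean flow of the deviators. Under this rule no set of deviators, of any size, lowers its total cost.
\end{prop}

Here the altruist need not be a largest user. If all $n+1$ users have equal demands, \eqref{e:thr} says that $n+1\le6$.

The proof keeps the loads optimal and chooses how to divide them between the altruist and the others. For each deviation, Lemma \ref{l:sand} gives a division that deters it. The minimax theorem then gives one division that deters all deviations.

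Neither the threshold nor the class of acyclic networks can be improved.

\begin{prop}\label{p:sharp}
\begin{enumerate}
\item[(a)] Suppose that the selfish users have equal demands and \eqref{e:thr} fails. Then $\PoE>1$ on two parallel links with suitable affine latencies. For every $\alpha<1/5$ this happens when $n$ is large.
\item[(b)] Consider an acyclic two-terminal network that is not series-parallel and in which every link lies on a route. If $\alpha+r<1/2$, then $\PoE>1$ for suitable affine latencies.
\end{enumerate}
\end{prop}

\section{Load Balancing with $N$ Players}
\label{s:lb}

We now return to the network of \cite{am}, where the users do not have common routes. There are $N=n+1$ source nodes, with one user at each. Node $j$ has a \emph{local link} to the destination, and each ordered pair of source nodes is joined by a \emph{cross link} of constant latency $c>0$. A route is a local link, possibly preceded by one cross link.

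The demands are equal, and in this section we rescale them to $1$ each. In \cite{am} all local links have the same elbow latency. We allow arbitrary convex nondecreasing latencies $T_j$, which may differ from link to link.

\begin{prop}\label{p:lb}
In this network the following hold.
\begin{enumerate}
\item[(a)] If $c\ge2\,\OPT$, then any one user can enforce the social optimum.
\item[(b)] If $c<2\,\OPT$, then some selfish Nash equilibrium costs at most $4N\cdot\OPT$.
\end{enumerate}
Hence $\PoE\le4N$ always, and $\PoE=1$ whenever every selfish equilibrium costs more than $4N\cdot\OPT$.
\end{prop}

In (a) the altruist answers a deviation by moving all her traffic to the deviator's local link. In the examples of \cite{am}, $c$ tends to infinity while $\OPT$ stays fixed, so (a) eventually applies. Every user then has exactly his cost under purely local routing.

\section{Concluding Remarks and Perspective}
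\label{s:conc}

With common routes and convex latencies, a largest user can unilaterally bring the cost within a factor $1+(1-\alpha)^3/(4\alpha)$ of the optimum. On series-parallel networks with unrestricted routes, one fifth of the traffic is enough to reach the optimum itself. In both cases she uses only her own traffic, and her power comes from making her altruism conditional.

As in \cite{am}, her commitment must be credible. She must also observe the flows of individual users. The recommended profile is an equilibrium, but we do not claim that it is the only one.

Two questions remain open. First, the tight example of Proposition \ref{p:lower} uses a hop limit. When every path is allowed, we know only that the worst case for a largest user lies between order $\alpha^{-1/2}$ and order $\alpha^{-1}$. Second, Proposition \ref{p:main} does not cover an altruist whose demand is smaller than the differences between the other demands.

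\appendix

\subsection{Proof of Proposition \ref{p:main}}
\Prf
Put $s=\alpha+r$ and $V(u)=\min_{z\in X}G_s(z,u)$. The altruist uses $h$ and recommends one flow $u$ to all other users. If the deviators have total demand $R\le s$, then $s\in[R,R+\alpha]$ because $R\ge r$. She answers as in Lemma \ref{l:imit}, so their mean latency is at least $V(u)$. By hypothesis this covers every unilateral deviation. Hence the profile is enforceable, and (b) holds, provided that
\[
\Delta(u):=u\cdot T\big(\alpha h+(1-\alpha)u\big)-V(u)\le0 .
\]
If $s=1$, then $V(h)=\OPT$ and $u=h$ proves all claims. Assume from now on that $s<1$.

\textbf{Choice of $u$:} For $(\tau,z)\in[0,1]\times X$ let $u=(1-\tau)h+\tau z$. Map $(\tau,z)$ to the set
\[
\argmax_{\tau'\in[0,1]}\ \tau'\Delta(u)\ \times\ \argmin_{z'\in X}\ G_s(z',u).
\]
The functions $G_s$ and $\Delta$ are continuous, and $G_s$ is convex in its first argument. So this correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\tau,z)$. At this point $V(u)=G_s(z,u)$, and
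\begin{equation}\label{e:comp}
\Delta(u)>0\Rightarrow\tau=1,\qquad\Delta(u)<0\Rightarrow\tau=0 .
\end{equation}
If $\tau=0$, then $u=h$ and $\Delta(u)\le0$. The optimum is then enforceable and every user has latency $\OPT$, so we are done. Assume that $\tau>0$, which gives $\Delta(u)\ge0$.

\textbf{Reduction to a segment:} For $x\in[0,1]$ define
\[
f^x=(1-x)h+xz,
\]
\[
\psi(x)=z\cdot T(f^x),\qquad D(x)=(h-z)\cdot T(f^x).
\]
The function $\psi$ is convex and nonnegative. The function $D$ is nonincreasing, because each $T_l$ is nondecreasing. Moreover
\begin{equation}\label{e:seg}
C(f^x)=\psi(x)+(1-x)D(x).
\end{equation}
In particular $\psi(0)+D(0)=\OPT$, so $D(0)\le\OPT$.

The load under the recommendation is $f^t$, and the load after the deviation $z$ is $f^{t'}$, where
\[
t=(1-\alpha)\tau,\qquad t'=(1-s)\tau+s .
\]
Put $\kappa=t'-t=\alpha+r(1-\tau)$. Then
\begin{equation}\label{e:Delta}
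\Delta(u)=\psi(t)+(1-\tau)D(t)-\psi(t').
\end{equation}

\textbf{Signs:} Let $p$ be the right derivative of $\psi$ at $0$. It is finite, since each $T_l$ has finite one-sided derivatives. Optimality of $h$, together with \eqref{e:seg} and $D(x)\le D(0)$, gives $\psi(x)-\psi(0)\ge xD(0)$. Hence $p\ge D(0)$.

Next, $z$ minimizes $G_s(\cdot,u)$. Comparing it with $f^{1-\epsilon}$ for $\epsilon\in(0,1]$ gives
\[
\psi(t')\le\psi(t'-s\epsilon)+\epsilon D(t'-s\epsilon).
\]
By convexity $\psi(t')-\psi(t'-s\epsilon)\ge s\epsilon p$. Letting $\epsilon\to0$ yields $D(t')\ge sp$. Altogether
\[
p\ge D(0)\ge D(t)\ge D(t')\ge sp .
\]
Since $s<1$, this forces $p\ge0$. So $\psi$ is nondecreasing and
\begin{equation}\label{e:Dsign}
0\le D(t)\le D(0)\le\OPT .
\end{equation}

If $\Delta(u)>0$, then $\tau=1$ by \eqref{e:comp}, and \eqref{e:Delta} gives $\Delta(u)=\psi(t)-\psi(t')\le0$. This is a contradiction. Therefore $\Delta(u)=0$ and the profile is enforceable.

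\textbf{Computation of the cost:} By convexity of $\psi$ and \eqref{e:Delta},
\[
\frac{\psi(t)-\psi(0)}{t}\le\frac{\psi(t')-\psi(t)}{\kappa}=\frac{(1-\tau)D(t)}{\kappa}.
\]
The altruist's latency is $h\cdot T(f^t)=\psi(t)+D(t)$, and so
\begin{equation}\label{e:her}
h\cdot T(f^t)\le\OPT+\frac{t(1-\tau)}{\kappa}\,D(t).
\end{equation}
We have $t(1-\tau)\le(1-\alpha)/4$ and $\kappa\ge\alpha$. With \eqref{e:Dsign}, her latency is at most $\frac{1+3\alpha}{4\alpha}\OPT$. The latency of every other user is smaller by $\tau D(t)\ge0$. This proves (a).

The social cost is her latency minus $tD(t)$. Define
\begin{equation}\label{e:H}
H(\sigma)=(1-\sigma)\Big(\frac{\sigma}{\alpha+r\sigma}-1\Big),\qquad\sigma\in[0,1].
\end{equation}
Then \eqref{e:her} gives $C(f^t)\le\OPT+(1-\alpha)H(1-\tau)D(t)$. Since $\max H\ge H(1)=0$, \eqref{e:Dsign} yields
\[
C(f^t)\le\big(1+(1-\alpha)\max H\big)\OPT .
\]

It remains to compute $\max H$. In the variable $\xi=\alpha+r\sigma\in[\alpha,s]$,
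\[
r^2H=s(1-r)+\alpha-(1-r)\xi-\frac{s\alpha}{\xi}.
\]
Note that $s(1-r)-\alpha=r(1-s)\ge0$. So the unconstrained maximizer $\xi=\sqrt{s\alpha/(1-r)}$ lies in $[\alpha,s]$, and
\[
\max H=\frac{\big(\sqrt{s(1-r)}-\sqrt\alpha\big)^2}{r^2}
=\frac{(1-s)^2}{\big(\sqrt{s(1-r)}+\sqrt\alpha\big)^2}.
\]
Thus $1+(1-\alpha)\max H=\rho(\alpha,r)$. Finally, $s(1-r)\ge\alpha$ and $1-s\le1-\alpha$ give $\rho(\alpha,r)\le1+(1-\alpha)^3/(4\alpha)$.
\endpf

\subsection{Proof of Proposition \ref{p:lower}}
\Prf
\textbf{The network for (a) and (b):} Fix $g>0$ and an integer $k\ge g$. Connect $k$ stages in series. Each stage has a \emph{main link} with the elbow latency
\[
g\cdot\max\big(0,\ x-1+1/k\big),
\]
in parallel with a \emph{bypass} of two links whose total latency is the constant $1$. The routes are the paths with at most $k+1$ links, that is, those with at most one bypass.

Let $b^i_j$ be the fraction of user $i$'s traffic on bypass $j$. Put
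\[
q_i=\sum_jb^i_j\le1,\qquad B_j=\sum_{i\ge0}r_ib^i_j,\qquad q=\sum_jB_j .
\]
Main link $j$ has latency $t_j=g\max(0,1/k-B_j)\le g/k$. Taking every $B_j=1/k$ shows that $\OPT\le1$. The sum $S=\sum_jt_j$ satisfies $S\ge g(1-q)$.

The latency of user $i$ is
\begin{equation}\label{e:lati}
S+q_i-\sum_jb^i_jt_j\ \ge\ S+q_i(1-g/k).
\end{equation}
Averaging over all users gives
\begin{equation}\label{e:Clow}
C\ge g(1-q)+q(1-g/k).
\end{equation}

Suppose that user $i\ge1$ moves to the route with no bypass. However the altruist responds, $B_j$ falls by at most $\alpha b^0_j+rb^i_j$. His new latency is therefore at most $S+g\alpha+grq_i$. Comparing with \eqref{e:lati}, every equilibrium satisfies
\begin{equation}\label{e:qi}
q_i\,(1-gr-g/k)\le g\alpha .
\end{equation}
All these inequalities are linear in $C$, $S$, $q$ and $q_i$. So they hold in expectation for randomized rules and mixed strategies.

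\textbf{Part (a):} We may assume that $\rho(\alpha,r)>1$. Let $\sigma$ maximize the function $H$ in \eqref{e:H}, and take $g=\sigma/(\alpha+r\sigma)$. Then $g>1$, $gr<1$ and $g\alpha/(1-gr)=\sigma$. As $k\to\infty$, \eqref{e:qi} gives $q_i\le\sigma+o(1)$, and hence $q\le\alpha+(1-\alpha)\sigma+o(1)$. By \eqref{e:Clow},
\begin{align*}
C&\ge1+(g-1)(1-q)-o(1)\\
&\ge1+(1-\alpha)(1-\sigma)(g-1)-o(1)\\
&=\rho(\alpha,r)-o(1).
\end{align*}

\textbf{Part (b):} Under a constant rule the altruist does not move, so the right side of \eqref{e:qi} becomes $0$. Take $g$ slightly below $1/r$, and $k$ so large that $gr+g/k<1$. Then $q_i=0$ for all $i\ge1$, so $q\le\alpha$. By \eqref{e:Clow}, $C\ge g(1-\alpha)$, which is arbitrarily close to $(1-\alpha)/r=n$.

\textbf{Part (c):} Let $\delta=4\sqrt\alpha\le1$. Take $T_1(x)=\max(0,x-1+\delta)/\delta$ and $T_2=1$. Sending $\delta$ over link $2$ shows that $\OPT\le\delta$.

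Consider an enforceable profile in which link $1$ has latency $\theta<1/2$. Then link $2$ carries more than $\delta/2$. Let $q_i$ be the fraction of user $i$'s traffic on link $2$. His latency is at least $\theta+q_i/2$. If he moves entirely to link $1$, it is at most $\theta+(\alpha+r_iq_i)/\delta$.

Since $r_i/\delta\le\alpha/\delta=\delta/16$, we get $q_i\le\delta/7$ for every $i\ge1$. So link $2$ carries at most $\alpha+\delta/7<\delta/2$, a contradiction. Hence both links have latency at least $1/2$ in every enforceable profile, and $\PoE\ge1/(2\delta)$.
\endpf

\subsection{Proof of Corollary \ref{c:vou}}
\Prf
Let $f$ be the load at the selfish equilibrium, and write $\langle a,b\rangle=\sum_lT_l'(f_l)a_lb_l$. Fix $i\ge1$ and put $d=(u^0-u^i)\cdot T(f)$. Neither user gains by moving towards the other's unit flow, so
\[
d\le\alpha\langle u^0,u^i-u^0\rangle,\qquad-d\le r_i\langle u^i,u^0-u^i\rangle .
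\]
Dividing by $\alpha$ and $r_i$ and adding gives
\[
d\Big(\frac1{r_i}-\frac1\alpha\Big)\ge\langle u^0-u^i,u^0-u^i\rangle\ge0 .
\]
If $r_i<\alpha$, then $d\ge0$. If $r_i=\alpha$, then $T_l'(f_l)(u^0_l-u^i_l)=0$ on every link, and the condition for user $i$ again gives $d\ge0$.

So user $0$ has the highest latency, which is therefore at least $C(f)=P\cdot\OPT$. Now apply Proposition \ref{p:main}(a).
\endpf

\subsection{Proof of Lemma \ref{l:sand}}
\Prf
We use induction on the network. For a single link take $y=\min(a,b)$. In a series composition, the flows obtained in the two parts both have value $\min(|a|,|b|)$, and we concatenate them.

In a parallel composition, the flows obtained in the two parts together form a flow $y'$ with $\min(a,b)\le y'\le b$ and $|y'|\le\min(|a|,|b|)$. All flows on the segment from $y'$ to $b$ satisfy the same link bounds. One of them has value exactly $\min(|a|,|b|)$.
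\endpf

\subsection{Proof of Proposition \ref{p:fifth}}
\Prf
Put $s_0=\alpha+r$. If $s_0=1$, there is one selfish user and we recommend $h$. Imitation gives him latency $C(z)\ge\OPT$ after any deviation $z$. Assume from now on that $s_0<1$.

\textbf{Division of the optimal flow:} Let
\[
K=\{u\in X:(1-\alpha)u\le h\}.
\]
This set is compact and convex, and it contains $h$. For $u\in K$, the vector $w=(h-(1-\alpha)u)/\alpha$ is a nonnegative flow of value $1$. It lies in $X$ because the network is acyclic. If the altruist uses $w$ and everybody else uses $u$, the load is $h$.

By Lemma \ref{l:imit} with $s=R+\alpha$, it suffices to find $u\in K$ such that
\begin{equation}\label{e:goal}
G_s(z,u)\ge u\cdot T(h)\quad\text{for all }z\in X,\ s\in[s_0,1].
\end{equation}

\textbf{Linearization:} Since $h$ minimizes the convex function $C$ over $X$, there are subgradients $g_l\ge0$ of $T_l$ at $h_l$ such that the vector $m_l=T_l(h_l)+g_lh_l$ satisfies $m\cdot z\ge m\cdot h$ for all $z\in X$. Where $h_l=0$ we take $g_l=0$.

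For $u\in K$, $h$ is a proper convex combination of $u$ and $w$, so $m\cdot u=m\cdot h$. Hence
\[
(z-u)\cdot T(h)\ge\sum_lg_lh_l(u_l-z_l).
\]
Combining this with $T_l(x)\ge T_l(h_l)+g_l(x-h_l)$ gives
\[
G_s(z,u)-u\cdot T(h)\ge F_s(z,u):=\sum_lg_l\,Q_s(z_l,u_l,h_l),
\]
where, for real numbers $z,u,h\ge0$,
\[
Q_s(z,u,h)=sz^2+(1-s)zu-2hz+hu .
\]
Note that $Q_s$ is convex in $z$, affine and nondecreasing in $u$, and affine in $s$.

\textbf{Deterring one deviation:} Fix $z\in X$ and put
\[
\eta=\frac{1-s_0}{2-s_0},\qquad\Lambda=1+\frac{\alpha}{(1-\alpha)\eta}.
\]
Lemma \ref{l:sand}, applied to $z$ and $\Lambda h$, gives $y\in X$ with $\min(z,\Lambda h)\le y\le\Lambda h$. Let $u=h+\eta(y-h)$. Since $1+\eta(\Lambda-1)=1/(1-\alpha)$, we have $u\in K$. We show that $Q_{s_0}\ge0$ on every link.

If $z_l\le\Lambda h_l$, then $u_l\ge h_l+\eta(z_l-h_l)$. Substituting this lower bound and using $s_0+(1-s_0)\eta=1-\eta$ gives
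\[
Q_{s_0}(z_l,u_l,h_l)\ge(1-\eta)(z_l-h_l)^2\ge0 .
\]

If $z_l>\Lambda h_l$, then $y_l=\Lambda h_l$ and $u_l=h_l/(1-\alpha)$. So
\[
Q_{s_0}(z_l,u_l,h_l)=s_0z_l^2-\frac{1-\alpha+r}{1-\alpha}\,h_lz_l+\frac{h_l^2}{1-\alpha}.
\]
This quadratic form is nonnegative if $(1-\alpha+r)^2\le4s_0(1-\alpha)$. That is exactly \eqref{e:thr}, because
\begin{multline}\label{e:id}
(1-\alpha+r)^2-4(\alpha+r)(1-\alpha)\\
=(1-\alpha-r)^2-4\alpha(1-\alpha).
\end{multline}

\textbf{Deterring all deviations:} We have shown that $\min_{z\in X}\max_{u\in K}F_{s_0}(z,u)\ge0$. The function $F_{s_0}$ is continuous, convex in $z$ and affine in $u$. By the minimax theorem, there is one $u\in K$ with $F_{s_0}(z,u)\ge0$ for all $z\in X$.

Taking $z=h$ gives $(2-s_0)\sum_lg_lh_l(u_l-h_l)\ge0$. Therefore, for all $z\in X$,
\[
F_1(z,u)=\sum_lg_l\big[(z_l-h_l)^2+h_l(u_l-h_l)\big]\ge0 .
\]
Since $F_s$ is affine in $s$, it is nonnegative for all $s\in[s_0,1]$. This proves \eqref{e:goal}.

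Finally, if $\alpha\ge1/5$, then $(1-\alpha-r)^2\le(1-\alpha)^2\le4\alpha(1-\alpha)$, so \eqref{e:thr} holds.
\endpf

\subsection{Proof of Proposition \ref{p:sharp}}
\Prf
Put $s=\alpha+r$. In each case we show that no optimal profile is enforceable.

\textbf{Part (a):} Let $a=(1-\alpha+r)/2$, so that $r\le a<1$. Take $T_1(x)=x/(2a)$ and $T_2=1$. Every optimal profile puts load $a$ on link $1$, which then has latency $1/2$. So some selfish user has a fraction $p\le a/(1-\alpha)$ of his traffic on link $1$, and his latency is $1-p/2$.

If he moves entirely to link $1$, its load is at most $a-rp+s$, however the altruist responds. The move is therefore profitable if
\[
\frac{a-rp+s}{2a}<1-\frac p2,
\]
that is, if $(a-r)p<a-s$. Since $a\ge r$, it suffices to check this at $p=a/(1-\alpha)$, where it reads $a^2>s(1-\alpha)$. By \eqref{e:id}, this holds precisely when \eqref{e:thr} fails.

If $\alpha<1/5$, then $(1-\alpha)^2>4\alpha(1-\alpha)$, so \eqref{e:thr} fails for all small $r$.

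\textbf{Part (b):} An acyclic network with one source and one sink that is not series-parallel contains a subdivision of the Wheatstone bridge \cite{duffin,vtl}. That is, it contains internally disjoint paths $A\to B$, $A\to E$, $B\to E$, $B\to F$ and $E\to F$. Extend this subgraph by paths from the source to $A$ and from $F$ to the destination. By acyclicity, these meet it only at $A$ and $F$.

We place Braess's latencies on this subgraph. One link on each of $A\to B$ and $E\to F$ gets latency $x$. One link on each of $A\to E$ and $B\to F$ gets latency $1$. The other links of the extended subgraph get latency $0$, and all remaining links get latency $3$.

Send $1/2$ along each of the two outer routes. All three routes of the subgraph then have marginal social cost $2$, and every other route has marginal cost at least $3$. So this flow is optimal. By strict convexity, every optimal flow puts $1/2$ on both variable links, and hence it equals this one. In particular every user has latency $3/2$.

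Let a user with demand $r$ move to the route through $B\to E$. His latency is the sum of the loads on the two variable links. The other selfish users contribute $1-s$ to this sum. He and the altruist contribute at most $2s$. So his latency is at most $1+s<3/2$.
\endpf

\subsection{Proof of Proposition \ref{p:lb}}
\Prf
Let $x_{ij}$ be the flow of user $i$ on local link $j$, and let $f_j=\sum_ix_{ij}$. The cost of user $i$ is
\[
J_i=\sum_jx_{ij}T_j(f_j)+c\,(1-x_{ii}).
\]

\textbf{Part (a):} Take an optimal profile, and let any user be the altruist. The total flow on cross links is at most $\OPT/c\le1/2$, so $f_j\le3/2$ for all $j$. Also $J_i\le\OPT\le c/2$ for all $i$.

Suppose that a selfish user $i$ deviates and keeps an amount $z$ on his local link. The altruist moves all her traffic to that link. His cost is then at least
\[
J'=z\,T_i(1+z)+c\,(1-z).
\]
We show that $J'\ge J_i$. If $z\le1/2$, then $J'\ge c/2\ge J_i$. So assume that $z>1/2$.

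If $x_{ii}=1$, then $J_i=T_i(f_i)\le T_i(1+z)$ and $J_i\le c$. Hence $J'\ge J_i$.

If $x_{ii}<1$, then $x_{ij}>0$ for some $j\ne i$. No other user has flow on link $i$. Otherwise he and user $i$ could exchange a little flow between links $i$ and $j$, which would keep the loads and reduce the cross traffic. Thus $f_i<1$.

Let $g$ be the right derivative of $T_i$ at $f_i$. Moving a little of user $i$'s flow from link $j$ back to link $i$ cannot lower the social cost, so $T_i(f_i)+f_ig\ge c$. Therefore
\[
T_i(1+z)\ge T_i(f_i)+zg\ge zc .
\]
It follows that $J'\ge c\,(z^2+1-z)\ge3c/4\ge J_i$.

\textbf{Part (b):} Assume first that the latencies are differentiable, and take any selfish equilibrium. For each user $i$ there is a number $\mu_i$ such that
\[
T_j(f_j)+x_{ij}T_j'(f_j)+c\,\mathbf 1_{j\ne i}\ge\mu_i\quad\text{for all }j,
\]
with equality where $x_{ij}>0$. Let $\mu=\max_i\mu_i$. Then $J_i\le\mu$ for all $i$. If $\mu\le2c$, the social cost is at most $2Nc<4N\cdot\OPT$. So assume that $\mu>2c$.

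Let $C_j(x)=xT_j(x)$ and $m_j=C_j'(f_j)$. The inequality for a user with $\mu_i=\mu$ gives $m_j\ge\mu-c$ for every $j$. If $f_j>0$, summing the equalities over the users of link $j$ gives $m_j\le N\mu$.

Let $h_j$ be the loads of the local links in an optimal profile, so that $\sum_jC_j(h_j)\le\OPT$. Put
\[
e=\sum_j\max(0,f_j-h_j)=\sum_j\max(0,h_j-f_j).
\]
Convexity gives
\begin{equation}\label{e:cvx}
C_j(f_j)\le C_j(h_j)+m_j(f_j-h_j).
\end{equation}
Summing \eqref{e:cvx} over the links with $h_j>f_j$ shows that $e(\mu-c)\le\OPT$. Summing it over all links gives
\begin{align*}
\sum_jC_j(f_j)&\le\OPT+e\big(N\mu-(\mu-c)\big)\\
&\le\Big(N+\frac{Nc}{\mu-c}\Big)\OPT\le2N\cdot\OPT .
\end{align*}
The cross links cost at most $Nc<2N\cdot\OPT$. So the social cost is at most $4N\cdot\OPT$.

For general latencies, replace $T_j(x)$ by $\epsilon^{-1}\int_x^{x+\epsilon}T_j$. These functions are differentiable, convex and nondecreasing. They are at least $T_j$, so the hypothesis $c<2\,\OPT$ is preserved, and they converge to $T_j$ uniformly on $[0,N]$ as $\epsilon\to0$. Each smoothed game has an equilibrium \cite{rosen}, which satisfies the bound for that game. Any limit point of these equilibria is an equilibrium of the original game, with cost at most $4N\cdot\OPT$.

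The final claim follows from (a) and (b), because selfish equilibria are enforceable.
\endpf

\end{document}
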